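# Spurious splitting and a forbidden band of group sizes in the nested stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested stochastic block model is expected to resolve communities down to logarithmic size without inventing structure. Its resolution was derived for isolated communities. We ask what its description length selects when $B$ equal communities on $N$ nodes are joined by uniformly random edges, $d$ per node on average. We assume an internal degree much larger than $\ln N$, $N^{2/5}\le B\le N^{3/5}$ and $2\le d\le N^{1/10}$, and let $N\to\infty$. For an absolute constant $C$, we prove that whenever $B\ge C\sqrt{N\ln d}$, the globally optimal hierarchy has at least $d\sqrt{N/\ln d}/C$ groups at its lowest level. This can exceed $B$ by a power of $N$, and the extra groups are pieces of the communities, even if these are cliques. Moreover, each level places only a vanishing fraction of the nodes in groups whose size is well inside the band from $\sqrt{N\ln N}/d$ to $\sqrt{N/\ln N}$. Planted partitions on this scale are therefore found at no level. For fixed $d$ and $B$ of order $\sqrt N$, we compute the exact asymptotic cost of splitting the communities at random. With one edge on average between two communities, halving all of them shortens the description once $d\ge29$. The cause is the uniform multigraph ensemble of the upper levels. Under the first set of assumptions, one extra bit per level reduces the number of groups to $O(B)$, and an additional penalty per group gives almost exact recovery.

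## I. INTRODUCTION

A method of community detection can err by merging groups that are distinct or by dividing groups that are homogeneous. Modularity maximization merges communities when there are too many of them [1]. Fitting a stochastic block model by minimum description length (MDL) charges for every group, but with flat priors it cannot resolve more than about $\sqrt N$ of them in a sparse network [2]. Peixoto's nested model [3] describes the edge counts between groups by a second block model, the counts of that model by a third, and so on. This raises the number of resolvable groups to order $N/\ln N$, and the model is commonly regarded as safe from overfitting [3–5].

The calculation behind this resolution concerns isolated communities, for which the off-diagonal edge counts vanish and are almost free to describe. In the usual planted partition benchmark these counts are instead independent and nearly Poisson. Can the hierarchy describe such counts economically? If it cannot, what does it do to the communities in order to compensate?

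We show that it cannot, and that it compensates by cutting the communities into pieces. The upper levels do no better than treating the counts as geometric variables. Poisson and geometric laws are close only when almost all counts are zero or one, and the model can reach that situation by making its groups smaller. If each node has $d$ external edges, this pays off for

$$\sqrt N\ \ll\ B\ \ll\ d\sqrt N ,$$

up to logarithmic factors. We prove this for the global optimum over all hierarchies, when the internal degree is much larger than $\ln N$ and $d\le N^{1/10}$. In this regime the planted partition can be recovered exactly by maximum likelihood, so the failure is not due to a lack of information.

Consistency is known for several flat penalized criteria when the number of communities is fixed [6,7]. The closest negative results also concern flat models. Duvivier *et al.* [8] showed that entropy minimization can divide a large community when sizes and densities are heterogeneous. Papamichalis and Ruane [9] computed merging thresholds for conjugate block models, and showed that a uniform degree prior can cut a community along its degrees. They also reported that the nested prior resolves a ring of cliques. In our setting all nodes are statistically alike, and the splitting is caused by the edges *between* communities. The link between uniform and geometric priors on edge counts is known [4,5]. What we add is that no choice of upper levels removes its effect, and that this effect constrains the shape of the optimum. Our probabilistic tools are the Hellinger and no-hypercompression arguments of MDL theory [10,11].

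In Sec. II we define the model. Section III establishes the splitting and the forbidden band. Section IV gives exact constants for bounded $d$, and Sec. V modifies the model so as to remove the effect. Technical steps and the degree-corrected variant are treated in the appendices.

## II. HIERARCHICAL MODEL

### A. Description length

A *hierarchy* $h$ is a chain of partitions of the nodes, at levels $l=0,\dots,L$, each strictly coarser than the one before. Level $l$ has $B_l$ groups, with $B_L=1$ and $B_{-1}=N$. Repeated levels can be excluded, since they only add to the cost. We write $|r|$ for the number of nodes in group $r$. There are at most $x^{2x}$ hierarchies on $x$ items, because each is a subset of one of the $\prod_{j=2}^x\binom j2$ maximal chains.

A *cell* $\alpha=\{r,r'\}$ of level $l$ is an unordered pair of its groups. It is *diagonal* if $r=r'$. It contains the $M_\alpha$ node pairs that join $r$ to $r'$, of which $e_\alpha$ are edges of the graph $G$. The cells form a tree, in which a cell $\beta$ of level $l\ge1$ has $m_\beta$ children at level $l-1$. Let $W(m,e)=\binom{m+e-1}{e}$. The description length of Ref. [3] is

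$$\Sigma(h)=-\ln Q_h(G)+\mathcal L(h),\tag{1}$$

where

$$-\ln Q_h(G)=\sum_{\alpha\text{ at level }0}\ln\binom{M_\alpha}{e_\alpha}+F(h),\qquad F(h)=\sum_{\beta\text{ at levels}\ge1}\ln W(m_\beta,e_\beta),\tag{2}$$

$$\mathcal L(h)=\sum_{l=0}^L\Big[\ln W(B_l,B_{l-1})+\ln B_{l-1}!-\sum_r\ln n_r^l!\Big]\ge0 .\tag{3}$$

Here $n_r^l$ is the number of groups of level $l-1$ (nodes, if $l=0$) in group $r$. At the lowest level we use the exact number of graphs, rather than its Stirling approximation, because many counts will be of order one.

Under $Q_h$, each upper cell divides its edges among its children by a uniformly random composition, and each lowest cell places its edges on a uniformly random set of pairs. Hence $Q_h$ has mass at most one on the graphs with any given number $E$ of edges.

### B. Planted communities with noise

Let $z$ be a partition into $B$ *communities* of size $n=N/B$. We reserve the word *group* for the parts of a fitted hierarchy. Edges are independent, with probability $p$ within communities and $q$ between them. The mean internal and external degrees are $d_{\rm in}=(n-1)p$ and $d=(N-n)q$. Except in Sec. IV, we assume

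$$N^{2/5}\le B\le N^{3/5},\qquad 2\le d\le N^{1/10},\qquad d_{\rm in}/\ln N\to\infty .\tag{4}$$

This implies $p/q\to\infty$. It allows cliques ($p=1$). It also allows any fixed assortativity $c=d_{\rm in}/(d_{\rm in}+d)\in(0,1)$ with mean degree $\ln N\ll\langle k\rangle\le N^{1/10}$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

Let $P(G)$ be the true probability of $G$, and define the *redundancy*

$$R(h)=\ln\frac{P(G)}{Q_h(G)},\qquad\text{so that}\qquad\Sigma(h)=-\ln P(G)+R(h)+\mathcal L(h).\tag{5}$$

If the lowest level refines $z$, each $e_\alpha$ has a binomial law $P_\alpha$, and

$$R(h)=\sum_{\alpha\text{ at level }0}\ln P_\alpha(e_\alpha)+F(h).\tag{6}$$

Each lowest-level group has a *dominant* community, to which the largest number of its nodes belong (ties are broken arbitrarily). Its other nodes are *misplaced*. We write $D(h)$ for the total number of misplaced nodes.

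## III. MODEL SELECTION AND THE FORBIDDEN BAND

**Theorem 1.** *There is an absolute constant $C$ such that, under Eq. (4), w.h.p. every minimizer of $\Sigma$ has the following properties.*

*(a) Its lowest level nearly refines the planted partition: $D\le CN\ln N/d_{\rm in}=o(N)$.*

*(b) If $B\ge C\sqrt{N\ln d}$, then $B_0\ge d\sqrt{N/\ln d}\,/C$.*

*(c) For every $\omega\ge1$ and every level, at most $CN/\omega$ nodes belong to groups of that level with*

$$\omega\,\frac{\sqrt{N\ln N}}{d}\ \le\ |r|\ \le\ \frac1\omega\sqrt{\frac N{\ln N}} .$$

The bound in (b) does not depend on $B$. For $d=N^{1/10}$ and $B=N^{0.51}$, it gives $B_0\ge N^{0.6-o(1)}$. For a large constant $d$ and $B\simeq\sqrt{Nd}$, it gives $B_0/B\gtrsim\sqrt{d/\ln d}$.

Part (c) shows that the communities are not reassembled at some higher level. If $\sqrt{N\ln N}\ll B\ll d\sqrt{N/\ln N}$, then at each level all but $o(N)$ nodes lie in groups that are much smaller or much larger than a community.

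A heuristic estimate explains the scales. A level with $x$ equal groups has about $x^2/2$ cells, each with mean count $\mu\simeq dN/x^2$. Coding a Poisson count as a geometric one wastes of order $\min(\mu^2,1)$, up to a logarithm. The total waste is then of order $\min(d^2N^2/x^2,x^2)$, which exceeds $N$ for $\sqrt N\ll x\ll d\sqrt N$. By comparison, cutting every community into $K$ pieces costs only $N\ln K$. We now make this rigorous for arbitrary group sizes and arbitrary trees.

### A. A short description with split communities

Put $K=\lceil nd/\sqrt N\rceil$ and $s=\lfloor n/K\rfloor$. Independently of $G$, cut each community into $K$ pieces of size $s$ or $s+1$. There are $x=KB\le2N^{3/5}$ pieces, and $N^{2/5}/3\le s\le\sqrt N/d$.

Let $h^*$ have these pieces at level 0. At level 1 it has $y=\lfloor N^{2/5}\rfloor$ groups, each a union of $\lfloor B/y\rfloor$ or $\lceil B/y\rceil$ communities. At level 2 it has a single group.

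**Lemma 1.** *W.h.p., $R(h^*)\le O(N)$ and $\mathcal L(h^*)\le N\ln(KB)+o(N)$.*

*Proof.* The second bound is immediate from Eq. (3). For the first, note that the root and the diagonal cells of level 1 have at most $y^2+4x^2/y=O(N^{4/5})$ children in total. Since $\ln W(m,e)\le(m-1)\ln(e+1)$, they contribute $O(N^{4/5}\ln N)$ to $F$.

Call the remaining lowest-level cells *outer*. Let $\mathrm{Geo}_\mu(e)=\mu^e/(1+\mu)^{e+1}$. A product of $m$ such laws gives the same probability to all $W(m,e)$ vectors with sum $e$, so that probability is at most $1/W(m,e)$. Hence, for every $\mu>0$,

$$F(h^*)\le-\sum_{\alpha\text{ outer}}\ln\mathrm{Geo}_\mu(e_\alpha)+O(N^{4/5}\ln N).\tag{7}$$

Take $\mu=(s+1)^2q\le8/d$. An outer cell has mean $\mu_\alpha=M_\alpha q\in[s^2q,\mu]$, and $P_\alpha(e)\le\mu_\alpha^{\,e}\exp(-\mu_\alpha+qe)$. Therefore

$$\ln\frac{P_\alpha(e)}{\mathrm{Geo}_\mu(e)}\le\mu-\mu_\alpha+2\mu e\le\frac{3\mu_\alpha}s+\frac{16e}d .$$

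The outer cells have total mean at most $Nd/2$, and w.h.p. total count at most $Nd$. Insert these bounds in Eq. (6), and drop the other terms $\ln P_\alpha\le0$. ∎

### B. A lower bound for every hierarchy

For each level define

$$\Psi_l(h)=\sum_{r<r'\text{ at level }l}\Pr\big[\mathrm{Bin}(|r||r'|,q)\ge2\big].$$

This is a lower bound on the expected number of multiple connections in the block multigraph of that level.

**Lemma 2.** *There are absolute constants $\gamma,C_1>0$ with the following property, for large $N$. Let $\mathcal H$ be a family of at most $e^t$ hierarchies, chosen independently of $G$, with $t\ge N$. With probability at least $1-e^{-N/2}$, for all $h\in\mathcal H$ and all $l$,*

$$R(h)\ge\gamma\,[\Psi_l(h)+d_{\rm in}D(h)]-C_1t .\tag{8}$$

*Proof.* Fix $h$ and $l$. Extend the tree of cells by making the node pairs of each lowest cell its children. We select disjoint pairs of siblings, called *twins*, on which $P$ and $Q_h$ must disagree.

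*Twins of cells.* Suppose level $l$ has more than one group; otherwise $\Psi_l=0$ and we select none. Follow each of its cells $\alpha$ upward for as long as it is an only child. The endpoint contains the same node pairs as $\alpha$ and has a sibling. Give it weight $\Pr(e_\alpha\ge2)$, and give all other cells weight zero.

In each set of at least two sibling cells, pair up the members, leaving out a lightest one if their number is odd. The paired cells carry at least two thirds of the weight. Call such a twin *active* if its two cells together contain at least two edges.

Let $Y'$ count the level-$l$ cells that have $e_\alpha\ge2$ and whose endpoint is paired. It is a sum of independent indicators with $\mathbb EY'\ge\frac23\Psi_l$, and at least $Y'/2$ twins of cells are active.

*Twins of node pairs.* Suppose a lowest cell contains $M_\alpha^{\rm in}$ pairs within communities and $M_\alpha^{\rm out}$ pairs between them. Form $\min(M_\alpha^{\rm in},M_\alpha^{\rm out})$ twins, each with one pair of either kind. Call such a twin *active* if exactly one of its pairs is an edge, and let $Y''$ count the active ones.

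Let $\delta_r$ be the fraction of misplaced nodes in group $r$. For $\alpha=\{r,r'\}$ we have $M_\alpha^{\rm out}\ge\max(\delta_r,\delta_{r'})M_\alpha$, and so

$$\sum_\alpha\min(M_\alpha^{\rm in},M_\alpha^{\rm out})\ge\sum_\alpha M_\alpha^{\rm in}\,\frac{\delta_r+\delta_{r'}}2=\frac{n-1}2\,D .$$

Each twin is active with probability at least $p/2$. Thus $Y''$ is a sum of independent indicators with $\mathbb EY''\ge d_{\rm in}D/4$.

*Each active twin has a cost.* Insert an auxiliary vertex above each twin. Both $P(G)/\Pr(E)$ and $Q_h(G)$ factor over the vertices of this tree, each factor being the law of the children's counts given their sum. For $P$ this follows from independence, and for $Q_h$ from Eq. (2).

The affinity $\sum\sqrt{uv}$ of two laws $u,v$ is at most one. At an active twin it is at most an absolute constant $\rho<1$, for the following reasons.

- For a twin of cells with total $\sigma\ge2$, $Q_h$ is uniform on the $\sigma+1$ divisions. The law under $P$ is bounded away from uniform, whatever the sizes of the cells (Appendix A).
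- For a twin of node pairs, $Q_h$ gives even odds, whereas $P$ gives odds of at least $p/q\ge2$.

Let $Y\ge Y'/2+Y''$ be the number of active twins. Summing over the counts from the leaves up to the root gives

$$\mathbb E\big[e^{-R/2}\rho^{-Y}\big]=\sum_G\sqrt{P(G)Q_h(G)}\,\rho^{-Y}\le\sum_E\sqrt{\Pr(E)}\le N .$$

By Markov's inequality, $R\ge2Y\ln(1/\rho)-4t$ except with probability $Ne^{-2t}$.

A sum $X$ of independent indicators satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence $X\ge\mathbb EX/2-2t$ except with probability $e^{-2t}$. Apply this to $Y'$ and $Y''$, and take a union bound over at most $Ne^t$ choices of $h$ and $l$. ∎

### C. Consequences for the optimum

We first relate $\Psi_l$ to group sizes. Suppose that $\phi N$ nodes lie in level-$l$ groups with sizes in $[s_1,s_2]$, where $s_1\ge2$. For $s_1^2\le M\le s_2^2$, the probability $\Pr[\mathrm{Bin}(M,q)\ge2]$ is at least a constant times

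$$\min(M^2q^2,1)\ge M\min(q^2s_1^2,s_2^{-2}).$$

The products $|r||r'|$ over distinct such groups add up to at least $(\phi^2N^2-Ns_2)/2$. Since $q\ge d/N$, there is an absolute $\gamma'>0$ with

$$\Psi_l\ge\gamma'\Big(\phi^2-\frac{s_2}N\Big)\min\Big(d^2s_1^2,\ \frac{N^2}{s_2^2}\Big).\tag{9}$$

*Proof of (a) and (c).* By Eq. (5) and Lemma 1, a minimizer has $R\le N\ln N$. Apply Lemma 2 to all hierarchies, with $t=2N\ln N$. This gives

$$\Psi_l+d_{\rm in}D=O(N\ln N)\quad\text{at every level},\tag{10}$$

which contains (a). For the band in (c), the minimum in Eq. (9) equals $\omega^2N\ln N$. If the band is nonempty, then $\omega^2\le d$, so $s_2/N\le\omega^{-2}$. Hence $\phi=O(1/\omega)$. ∎

*Proof of (b).* We may assume $B\ge\sqrt N$, so that $K\le d+1$. We may also assume $B_0\le dB\le N^{7/10}$, since otherwise there is nothing to prove.

Let $\mathcal H_D$ consist of the hierarchies with $B_0\le dB$ and exactly $D$ misplaced nodes. A member is specified by:

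1. The number of lowest groups and their dominant communities, in $e^{o(N)}$ ways.
2. The misplaced nodes and their groups, in at most $N^{2D}$ ways.
3. The groups of the other nodes. If community $a$ dominates $K_a$ groups, there are at most $\prod_a\max(K_a,1)^n\le(d+1)^N$ ways, by the inequality of arithmetic and geometric means.
4. The upper levels, in at most $B_0^{2B_0}=e^{o(N)}$ ways.

So Lemma 2 applies with $t=2N\ln(d+1)+2D\ln N$, simultaneously for all $D\le N$.

In a group larger than $2n$, most nodes are misplaced. Such groups therefore contain at most $2D$ nodes in total, and

$$\mathcal L\ge\ln N!-\sum_r\ln|r|!\ge N\ln B-2N-2D\ln N .$$

Comparing a minimizer with $h^*$ now yields

$$\gamma\Psi_0+\big[\gamma d_{\rm in}-(2C_1+2)\ln N\big]D\le O(N\ln d).$$

The bracket is positive for large $N$, so $\Psi_0=O(N\ln d)$.

Finally, groups smaller than $N/(2B_0)$ contain at most $N/2$ nodes, and by (a) those larger than $2n$ contain $o(N)$. Equation (9), with $\phi\ge1/3$, then gives

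$$\min\big(d^2N^2/B_0^2,\ B^2\big)=O(N\ln d).$$

If $B\ge C\sqrt{N\ln d}$ with $C$ large enough, the minimum must be the first term. This proves (b). ∎

Equation (10) uses only $R=O(N\ln N)$. So (a), (c), and (b) with $\ln N$ in place of $\ln d$ hold for every hierarchy with this property. They also hold for samples from the posterior proportional to $e^{-\Sigma}$. Indeed $\sum_he^{-\mathcal L(h)}\le2^N$, so by Lemma 1 the hierarchies with $R>2N\ln N$ have vanishing posterior mass.

For this class of hierarchies, the band is sharp up to logarithmic factors. If $B\le\sqrt N$, the flat hierarchy on $z$ has $R\le2N\ln N$ by Eq. (6). If $B\ge d\sqrt N$, then $K=1$ and the lowest level of $h^*$ is $z$ itself.

## IV. EXACT COST OF SPLITTING AT BOUNDED EXTERNAL DEGREE

We now drop Eq. (4). Fix $d>0$ and let $Nd/B^2\to\lambda\in(0,\infty)$. The parameter $\lambda$ is the mean number of edges between two communities. We allow any $p\ge q$, so the network may have bounded mean degree.

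For fixed $K$ dividing $n$, cut each community into $K$ equal pieces independently of $G$. Let $\Sigma_K$ be the smallest description length among all hierarchies with this lowest level. In particular, $\Sigma_1$ is the best that can be done with the planted partition.

Let $H(\mu)=(1+\mu)\ln(1+\mu)-\mu\ln\mu$ be the entropy of $\mathrm{Geo}_\mu$, and let $H_{\rm P}(\mu)$ be that of a Poisson variable $X$ with mean $\mu$. Define

$$g(\mu)=\frac{H(\mu)-H_{\rm P}(\mu)}\mu=\frac{(1+\mu)\ln(1+\mu)-\mu-\mathbb E\ln X!}\mu .$$

**Theorem 2.** *In this setting, in probability,*

$$\frac{\Sigma_K+\ln P(G)}N-\ln B\ \longrightarrow\ \ln K+\frac d2\,g\!\Big(\frac\lambda{K^2}\Big).\tag{11}$$

*Proof.* Put $x=KB$ and $\mu=\lambda/K^2$, so that $x^2\mu/2\sim Nd/2$. The lowest level contributes $N\ln x+o(N)$ to $\mathcal L$.

The cells joining different communities have independent binomial counts with mean tending to $\mu$. For these, $-\ln P_\alpha(e_\alpha)$ has mean tending to $H_{\rm P}(\mu)$ and bounded variance. The other $O(B)$ cells have total entropy $O(B\ln N)$. Hence, in probability,

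$$\sum_\alpha\ln P_\alpha(e_\alpha)=-\frac{x^2}2H_{\rm P}(\mu)+o(N).$$

Choose the upper levels as in Sec. III A. They add $o(N)$ to $\mathcal L$, and Eq. (7) gives $F\le\frac{x^2}2H(\mu)+o(N)$. Appendix B shows that w.h.p. *every* choice of upper levels has $F\ge\frac{x^2}2H(\mu)-o(N)$. Equations (5) and (6) complete the proof. ∎

For example, $g(1)\simeq0.0815$ and $g(1/4)\simeq0.0320$, so at $\lambda=1$

$$(\Sigma_1-\Sigma_2)/N\to\tfrac d2\,[g(1)-g(1/4)]-\ln2 .$$

This is positive for $d\ge29$. Halving the communities without looking at the graph then beats the true partition by an extensive amount, however dense they are.

For small $\mu$ we have $g(\mu)\sim\frac12(1-\ln2)\mu$. At fixed $\lambda$ and large $d$, the right side of Eq. (11) is therefore smallest for $KB\simeq0.39\,d\sqrt N$. This agrees with the scale in Theorem 1(b).

## V. A MODIFIED MODEL

The nested model has no way of stating that the edges between two large groups are spread uniformly over their node pairs. We supply this option with one bit for each level $l\ge1$, at a cost of $\ln2$. When the bit is set, each off-diagonal cell $\beta$ of that level uses the replacement

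$$\frac1{W(m_\beta,e_\beta)}\ \longrightarrow\ \binom{M_\beta}{e_\beta}^{-1}\prod_{\alpha\text{ child of }\beta}\binom{M_\alpha}{e_\alpha}.$$

Call the resulting description length $\Sigma'$. With no bit set it equals $\Sigma+L\ln2$. With all bits set, the off-diagonal cells are homogeneous, as in the dendrogram model of Ref. [12]. Pooling the edges between groups is also the idea behind the assortative model of Ref. [13]. Here the choice is left to the data at each level.

**Theorem 3.** *Assume Eq. (4) and let $0\le\eta\le\ln N$. W.h.p., every minimizer of $\Sigma'+\eta B_0\ln N$ satisfies*

$$D=o(N),\qquad B_0\le\Big(1+\frac C{1+\eta}\Big)B,$$

*with $C$ an absolute constant. If $\eta\to\infty$, its lowest level agrees with $z$, up to relabeling, on all but $o(N)$ nodes.*

The proof is in Appendix C. With $\eta=0$, the extra bits already bring the number of groups down to $O(B)$. The penalty alone would not help. Added to $\Sigma$, it raises the cost of $h^*$ by only $o(N)$ and lowers no other cost, so Theorem 1 would remain valid.

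## VI. DISCUSSION

When communities are joined by random edges, the scale $\sqrt N$ reappears in the nested model. It marks the upper end of a band of group sizes that each level of the optimal hierarchy avoids, and communities inside that band are subdivided.

This is compatible with the principle that random data cannot be compressed. The split hierarchy does not improve on the true distribution. It wins because every description that the model offers for the true partition is longer still. A shorter description of a subdivision is therefore not, by itself, evidence that the subdivision is real.

Several questions remain open. Theorem 1 bounds $B_0$ from below, and we have no matching upper bound. We have not proved that the original model recovers the communities outside the band. At bounded total degree we compare explicit lowest levels (Theorem 2), but do not describe the global optimum. All statements are asymptotic, with error terms such as $N^{4/5}\ln N$ that are not small for moderate networks. They also concern the objective itself, whose optimum a greedy algorithm need not reach.

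## APPENDIX A: AFFINITY AT A TWIN OF CELLS

The counts $X,X'$ of two disjoint cells are independent sums of independent indicators. The generating polynomial of either count has only real roots. By Newton's inequalities [14], its probabilities satisfy $\pi_j^2\ge(1+1/j)\pi_{j-1}\pi_{j+1}$, and its support is an interval.

Hence $w_j=\Pr(X=j\mid X+X'=\sigma)$ is supported on an interval, and

$$w_j^2\ge(1+1/\sigma)\,w_{j-1}w_{j+1},\qquad1\le j\le\sigma-1 .$$

For each $\sigma\ge2$, these inequalities define a compact set of laws that excludes the uniform one. The affinity $\sum_j\sqrt{w_j/(\sigma+1)}$ is therefore at most some $\rho_\sigma<1$.

At distance $u$ from a mode, the inequalities give $w_j\le(1+1/\sigma)^{-u(u-1)/2}$. The terms with $u>\sigma^{2/3}$ thus contribute $o(1)$ to $\sum_j\sqrt{w_j}$ as $\sigma\to\infty$. By Cauchy–Schwarz, the others contribute at most $(2\sigma^{2/3}+1)^{1/2}$. The affinity is $O(\sigma^{-1/6})$, and so it is bounded away from one uniformly in $\sigma\ge2$.

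## APPENDIX B: NO UPPER HIERARCHY BEATS THE GEOMETRIC CODE

**Expectation.** Let $X$ be a sum of independent indicators with mean $\nu>0$. We claim that, for $m\ge1$,

$$\mathbb E\ln W(m,X)\ge mH(\nu/m)-H(\nu).\tag{B1}$$

Both sides vanish at $m=1$. Treating $m$ as real, their derivatives are respectively

$$\mathbb E\sum_{j=0}^{X-1}\frac1{m+j}=\int_0^\infty e^{-mu}\,\frac{1-\mathbb Ee^{-uX}}{1-e^{-u}}\,du,\qquad\ln\Big(1+\frac\nu m\Big)=\int_0^\infty e^{-mu}\,\frac{1-e^{-\nu u}}u\,du .$$

Put $\tau=1-e^{-u}\le u$. Then $\mathbb Ee^{-uX}\le e^{-\nu\tau}$, and $(1-e^{-\nu\tau})/\tau$ decreases in $\tau$. So the first integrand dominates the second, which proves Eq. (B1).

Since $F$ increases when edges are added, we may thin the internal edges and assume $p=q$. Write $\mu_\beta=\mathbb Ee_\beta$. By concavity, $m_\beta H(\mu_\beta/m_\beta)$ is at least the sum of $H(\mu_\alpha)$ over the children of $\beta$. Summing Eq. (B1) over the tree, the intermediate terms cancel. For every fixed hierarchy with the given lowest level,

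$$\mathbb EF\ge\sum_{\alpha\text{ at level }0}H(\mu_\alpha)-H(\mu_{\rm root})=\frac{x^2}2H(\mu)-o(N).\tag{B2}$$

**Concentration.** Let $\theta_\beta=(m_\beta-1)\ln^3N/\mu_\beta$. Define $\tilde F\le F$ by replacing each term with $\min\{\ln W(m_\beta,e_\beta),\theta_\beta e_\beta\}$.

Since $\ln W(m,e)\le2(m-1)\ln N$, a term changes only if $1\le e_\beta<2\mu_\beta/\ln^2N$. This requires $\mu_\beta>\frac12\ln^2N$ and $e_\beta<\mu_\beta/2$, so by the Chernoff bound it has probability at most $\exp(-\ln^2N/16)$. As $\sum_\beta(m_\beta-1)\le x^2$, we get $\mathbb E\tilde F=\mathbb EF-o(1)$, uniformly in the hierarchy.

Each new term is concave and nondecreasing in $e_\beta$, with increments at most $\theta_\beta$. Every cell has mean at least $\mu/3$, so $m_\beta-1\le3(\mu_\beta-\mu_\alpha)/\mu$ for any child $\alpha$ of $\beta$. Along a path to the root, the ratios $(\mu_\beta-\mu_\alpha)/\mu_\beta\le\ln(\mu_\beta/\mu_\alpha)$ add up to $O(\ln N)$. Changing one edge therefore changes $\tilde F$ by at most $\Lambda=O(\ln^4N)$, whatever the depth.

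Exposing the node pairs one at a time gives a martingale with increments at most $\Lambda$ and total conditional variance at most $V=q\binom N2\Lambda^2=O(N\ln^8N)$. Freedman's inequality [15] bounds the probability of a downward deviation $u$ by $\exp[-u^2/(2V+2\Lambda u/3)]$. For $u=N^{4/5}$ this is $\exp(-N^{3/5-o(1)})$.

There are at most $x^{2x}=\exp(N^{1/2+o(1)})$ choices of upper levels. By a union bound, w.h.p. all of them satisfy $F\ge\frac{x^2}2H(\mu)-o(N)$.

## APPENDIX C: PROOF OF THEOREM 3

Here a hierarchy includes its bits, and $Q_h$ and $R$ refer to the modified model. Let $\mathcal Z$ be the set of unlabeled partitions into $B$ parts of size $n$, and put $I=-\ln P(G)+\ln|\mathcal Z|$.

**Upper bound.** Place $z$ at level 0, merge groups in twos or threes at each further level, and set all bits. The binomial factors of the off-diagonal cells telescope. One factor $\binom Me^{-1}$ remains for each community, and one for each off-diagonal child of a diagonal cell. These sets partition the node pairs, and each has a single edge probability. So the product of these factors is at least $P(G)$.

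There are fewer than $B$ upper diagonal cells, each with at most six children. Also $\mathcal L=\ln|\mathcal Z|+O(B\ln N)$. Thus this hierarchy has

$$\Sigma'\le I+O(B\ln N).\tag{C1}$$

It follows that a minimizer has $R\le N\ln N$. The proof of Lemma 2 with twins of node pairs only applies unchanged to the at most $2^NN^{2N}$ hierarchies with bits. It gives $D=O(N\ln N/d_{\rm in})=o(N)$.

**The planted partition is identifiable.** This step is standard (see Ref. [16]). Suppose $z'\in\mathcal Z$ has $D'\ge1$ misplaced nodes. It joins at least $nD'/2$ pairs that $z$ separates. Each contributes a factor $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le e^{-p/4}$ to the affinity between the two planted models. So $z'$ has likelihood at least that of $z$ with probability at most $e^{-d_{\rm in}D'/8}$.

The parts of $z'$ in which one community has a strict majority correspond to distinct communities. In the other parts, at least half of the nodes are misplaced. Hence $z'$ arises from $z$ by relabeling at most $2D'$ nodes, which leaves at most $N^{4D'}$ possibilities. Summing over $D'$ shows that w.h.p. $z$ is the unique maximum likelihood partition in $\mathcal Z$.

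**Lower bound.** For a fixed sequence $B_0>\dots>B_L$, the weights $2^{-L}e^{-\mathcal L}$ sum to at most one over all labeled hierarchies and bits. Each unlabeled hierarchy has at least $B_0!$ labelings, and there are at most $2^{B_0}$ sequences starting from $B_0$. The measure

$$Q(G)=\sum_{h\text{ unlabeled}}2^{-B_0}B_0!\;e^{-\Sigma'(h)}$$

therefore has total mass at most $N^3$, allowing for $N$ values of $B_0$ and at most $N^2$ values of $E$.

This measure is invariant under permutations of the nodes. By symmetry, the graphs whose unique maximum likelihood partition is $z$ have $Q$-mass at most $N^3/|\mathcal Z|$. Markov's inequality on this set gives $Q(G)\le N^4P(G)/|\mathcal Z|$ w.h.p. Consequently every hierarchy satisfies

$$\Sigma'(h)\ge I+\ln B_0!-B_0\ln2-4\ln N .\tag{C2}$$

If $B_0\ge B\ge N^{2/5}$, the right side exceeds $I+\frac13B_0\ln N$. Comparison with Eq. (C1) then gives $(\eta+\frac13)B_0\le(\eta+O(1))B$, which is the stated bound.

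Finally, suppose $D\le\epsilon N$ and $B_0\le(1+\epsilon)B$. At most $\epsilon B$ communities dominate no group, and so at most $2\epsilon B$ dominate several. Matching each remaining community to its unique group leaves at most $3\epsilon N$ errors. ∎

## APPENDIX D: MULTIGRAPH AND DEGREE-CORRECTED VARIANTS

Reference [4] replaces the first sum in Eq. (2) by

$$\mathcal S^+=\sum_\alpha\big(e_\alpha\ln M_\alpha^+-\ln e_\alpha!\big),$$

where $M^+_\alpha=|r||r'|$ off the diagonal and $|r|^2/2$ on it. Its degree-corrected version also adds

$$T=\sum_r\ln\Big[\frac{e_r!}{\prod_{i\in r}k_i!}\,|r|^{-e_r}\Big],\qquad e_r=\sum_{i\in r}k_i ,$$

and a cost for the degrees $k_i$ that lies between zero and $O(N\ln N)$. Its partition costs are nonnegative, and are $O(N\ln N)$ for $h^*$.

Assume Eq. (4) and $d_{\rm in}\le N^{1/10}$. We show that the minimizers of both variants have $R=O(N\ln N)$ w.h.p., with $R$ as in Eq. (5). By Sec. III C, they then satisfy Theorem 1 with $\ln N$ in place of $\ln d$.

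First, $\mathcal S^+$ is never smaller than the sum it replaces. For $h^*$ the difference is $\sum_\alpha\sum_{j<e_\alpha}\ln[M_\alpha^+/(M_\alpha-j)]$. W.h.p. all degrees are $O(N^{1/10})$, so each term is $O(N^{1/10}/s)$ and the total is $o(N)$.

Second, each bracket in $T$ is a multinomial probability. It is thus a conditional probability for independent Poisson variables with mean $\langle k\rangle=d+d_{\rm in}$. Uniformly in the partition,

$$0\le-T\le-\sum_i\ln\mathrm{Poi}_{\langle k\rangle}(k_i)\le\sum_i\Big[\frac{(k_i-\langle k\rangle)^2}{\langle k\rangle}+\ln N+1\Big].$$

This is $O(N\ln N)$ w.h.p., because $\mathrm{Var}\,k_i\le\langle k\rangle$.

Either criterion is therefore at least $-\ln Q_h(G)-O(N\ln N)$ for every $h$. By Lemma 1, it is at most $-\ln P(G)+O(N\ln N)$ at $h^*$. The claim follows.
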